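# Length, Not Size: A Cube-Root Law for the Worst-Case Width of Tracking Permutation Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer selective state-space model (SSM) with a linear readout tracks any $K$-state permutation automaton at width $K$, and a recent paper argues that a random automaton needs width $K-1$. That lower bound concerns inputs of unbounded length. We ask what remains of it for inputs of length at most $T$, read from a fixed start state over a fixed alphabet of $N\ge2$ symbols.

First, the worst-case width over all permutation automata is $\Theta(N^{T/3})$. The upper bound is independent of the number of states, and the lower bound assumes nothing about margin or precision. Second, for a random automaton with $K^{1+\varepsilon}\le N^T\le K^{3/2-\varepsilon}$, the width needed for sequence accuracy $0.95$ is $\Theta(N^T/K)$ with high probability, so in this range larger automata are easier. Third, for models with logits of size $K^{o(1)}$, a random automaton has a sharp threshold at length $3\log_NK$. Below it, sublinear width achieves vanishing cross-entropy. Above it, sublinear width gains only $o(1)$ over uniform guessing. The exact exponent for random automata between lengths $\frac32\log_NK$ and $3\log_NK$ remains open.

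**Keywords:** parameter complexity, state tracking, state-space models, permutation automata, sequence length

## 1. Introduction

The paper *Structure, Not Size* (Anonymous, n.d.; SNS below) contrasts group automata, which have narrow exact trackers, with random permutation automata. Its Theorem 6 says that a random $K$-state automaton requires width $K-1$, and its Corollary 7 attains width $K$. The automata there have $K$ symbols, but the lower-bound argument uses only two of them.

That argument assigns one hidden vector to each automaton state and extracts a representation of the transition group. A trained model is judged on words of bounded length, and its hidden vector may depend on the whole word. It is therefore natural to ask how long the inputs must be before width of order $K$ is needed.

Over $N$ symbols, a random automaton mixes in about $\log_NK$ steps, which suggests that this is the answer. We show that sublinear width lasts three times as long. The reason is a construction that handles each third of the input differently and works for every permutation automaton. We then prove that its width is optimal in the worst case.

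**Contributions.** All results concern one layer with a linear readout and a fixed start state.

- **A cube-root law (Section 3).** Every permutation automaton is tracked exactly to length $T$ at width $10N^{\lfloor(T+1)/3\rfloor}$. Some permutation automaton needs width $N^{\lfloor T/3\rfloor}/110$. One extra coordinate moves the construction into the soft PD-SSM class of SNS.
- **The width of a large random automaton (Section 4).** For fixed $N$ and $K^{1+\varepsilon}\le N^T\le K^{3/2-\varepsilon}$, the width needed for any fixed accuracy in $(0,1)$ is $\Theta(N^T/K)$ with high probability.
- **The onset of linear width (Section 5).** For fixed $N$, random automata, cross-entropy loss and logits of size $K^{o(1)}$, width $\Omega(K)$ becomes necessary at length $(3+o(1))\log_NK$.

The lower bounds in Sections 3 and 4 allow arbitrary real parameters, while the one in Section 5 needs bounded logits. The constructions save width only when the alphabet is much smaller than the state set. We make no claim about gradient descent.

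## 2. Setup

**The tracking problem.** A permutation automaton has an alphabet $\Sigma$ of size $N\ge2$, a state set $Q$ of size $K\ge2$, a start state $s_0$, and a permutation $\pi_g$ of $Q$ for each $g\in\Sigma$. For $w=g_1\cdots g_t$, put $\pi_w=\pi_{g_t}\circ\cdots\circ\pi_{g_1}$ and $s(w)=\pi_w(s_0)$. A *random* automaton has independent uniform $\pi_g$.

**The model.** A model of width $H$ starts from $h(\emptyset)\in\mathbb R^H$ and computes
$$h(wg)=M(g)h(w)+a(g),\qquad \ell(w)=Wh(w)+b\in\mathbb R^Q.$$
It is *correct* on $w$ if $\ell(w)_{s(w)}$ is strictly larger than every other logit. On finitely many words, a fixed tie-breaking order can be absorbed into $b$. The linear-transition class of SNS is the case $a=0$. Our constructions have $a=b=0$, and our lower bounds allow both terms.

The *soft PD-SSM* class has $a=0$ and $M(g)=P(g)\operatorname{diag}(d(g))$, where $P(g)$ is row-stochastic with positive entries and $d(g)\in(-1,1)^H$.

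**Performance.** A model *tracks to length $T$* if it is correct on all nonempty words of length at most $T$. For a uniform word $w\in\Sigma^T$, let $\mathrm{Acc}_T$ be the probability that the model is correct on every nonempty prefix, as in SNS. The cross-entropy at the last position is
$$\mathrm{Loss}_T=\mathbb E_w\Big[\log\sum_ye^{\ell(w)_y}-\ell(w)_{s(w)}\Big].$$
Uniform guessing has loss $\log K$.

**Standing conventions.** For random automata, $N$ is fixed and $K\to\infty$. "With high probability" refers to the draw of the automaton, and the model may depend on that draw. Constants $c,C>0$ may depend on the quantities declared fixed. Logarithms without a base are natural.

## 3. The worst-case width is $\Theta(N^{T/3})$

**Theorem 1 (Upper bound)** *Let $i=\lfloor(T+1)/3\rfloor$. Every permutation automaton over $N$ symbols is tracked to length $T$ by a model of width at most $10N^i$. It is also tracked to length $T$ by a model of width $O(N^i\log K)$ with logits in $[-4\log K,4\log K]$ and $\mathrm{Loss}_T\le1/K$.*

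*Proof sketch (full proof in Appendix A).* Give each state a code on the unit circle. During the first third of the input, store the word in one-hot form. Then replace it by a table that lists, for each possible second third, the code of the state it would reach. Each symbol of the second third selects a subtable, until one code remains. During the last third, move that code into a slot indexed by the symbols read. The readout for label $y$ compares the content of slot $z$ with the code of $\pi_z^{-1}(y)$. ■

**Theorem 2 (Lower bound)** *Let $T\ge3$ and $n=N^{\lfloor T/3\rfloor}$. There is a permutation automaton over $N$ symbols with at most $4n^2$ states such that every model tracking it to length $T$ has width at least $n/110$.*

*Proof sketch (full proof in Appendix B).* Grow a tree forward from the start state for two thirds of the length. Grow trees backward from $Nn$ labels, and join the leaves by arbitrary bijections. This encodes order $Nn^2\log(Nn)$ bits. They can be recovered from the transition matrices and $Nn$ rows of the readout, which together have $O(NH^2+NnH)$ parameters. Counting sign patterns gives $H=\Omega(n)$. ■

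The bounds match up to an absolute constant unless $T\equiv2\pmod3$, when they differ by a further factor $N$. For fixed $N$, the worst-case width is therefore $\Theta(N^{T/3})$. In particular, no permutation automaton needs width $K-1$ at lengths below $3\log_NK-O(1)$.

**Remark 3 (Permutations are essential)** A general deterministic automaton can send the words $uv$ with $|u|=|v|=i$ to two states according to any $N^i\times N^i$ sign matrix. The difference of the two logits is a matrix of rank at most $H+1$ with those signs. Some sign matrices force rank $\Omega(N^i)$ (Alon et al., 1985), so general automata can need width $\Omega(N^{T/2})$ at even lengths $T$.

**Corollary 4 (The soft PD-SSM class)** *Every permutation automaton is tracked to length $T$ by a soft PD-SSM of width at most $10N^{\lfloor(T+1)/3\rfloor}+1$. A group automaton $\pi_g(s)=sg$ whose group has a faithful real representation of dimension $d_{\min}$ is tracked at all lengths by a soft PD-SSM of width $d_{\min}+1$.*

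*Proof.* We use a known stochastic embedding (Turakainen, 1969; see Chen, 2026, for the form with one extra coordinate). Take any model with $a=b=0$, and let $E$ map $\mathbb R^H$ isometrically onto $\mathbf 1^\perp\subset\mathbb R^{H+1}$. For small $\kappa>0$,
$$P(g)=\frac{\mathbf 1\mathbf 1^\top}{H+1}+\kappa EM(g)E^\top$$
is positive and row-stochastic. With $d(g)=\frac12\mathbf 1$ and initial vector $Eh(\emptyset)$, the new hidden vector is $(\kappa/2)^{|w|}Eh(w)$. The readout $WE^\top$ makes the original predictions. Applying this to Theorem 1 proves the first claim.

For the second, take the representation $\varrho$ orthogonal and choose a unit vector $v$ with trivial stabilizer. The matrices $M(g)=\varrho(g)^\top$ maintain $h(w)=\varrho(s(w))^\top v$. Inner products with the distinct unit vectors $\varrho(y)^\top v$ decode the state. Apply the same embedding. ■

The second claim answers the question in SNS of whether groups admit PD-SSM width $o(K)$, for the soft class. Width three suffices for cyclic and dihedral groups. As in Corollary 7 of SNS, the hidden vector decays geometrically.

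## 4. Large random automata need width $\Theta(N^T/K)$

The hard automaton of Theorem 2 is designed. For a random automaton, the relevant quantity is $N^T/K$, the average number of length-$T$ words that end at a given state.

**Theorem 5 (Random automata)** *Fix $N\ge2$ and $\varepsilon\in(0,1/4)$. Suppose $m=N^T/K$ satisfies $K^\varepsilon\le m\le K^{1/2-\varepsilon}$. With high probability, a random automaton has both properties below.*

*(a) For every $\beta\in(0,1)$, some model of width at most $Cm/\beta$ has $\mathrm{Acc}_T\ge1-\beta$.*

*(b) Every model that is correct on a fraction $\alpha\ge K^{-\varepsilon/2}$ of the words of length $T$ has width at least $c\,\alpha m$.*

*Proof sketch (full proof in Appendix D).* For (a), encode the word as an integer and maintain its first $O(m/\beta)$ powers. The logit of a state is a nonpositive polynomial that vanishes on a list of words reaching that state.

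For (b), counting all parameters fails, because the readout alone has $KH$ of them while the automaton has only $O(K\log K)$ bits. We keep about $m$ labels and the roughly $m^2$ words that reach them. Almost all of these words use a transition that none of the others uses, so their labels behave nearly independently. Only $O(H^2+mH)$ parameters are available to fit them. ■

**Remark 6 (Other lengths)** Sequence accuracy is nonincreasing in $T$. With high probability, width $K^{o(1)}$ therefore achieves accuracy $0.95$ when $N^T\le K$, and width $K^{1/2-o(1)}$ is necessary when $N^T\ge K^{3/2}$. Thus random automata with about $N^{2T/3}$ states attain the worst-case exponent of Section 3.

## 5. With bounded logits, linear width begins at length $3\log_NK$

Counting cannot prove a bound much above $\sqrt K$, since the transition matrices then have more entries than the automaton's table. A spectral argument goes further when the logits are bounded.

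**Theorem 7 (Loss of narrow models)** *Fix $N\ge2$ and $\tau>1$, and let $T=\lfloor\tau\log_NK\rfloor$. For a model, let $\Lambda$ be its largest absolute logit on words of length $T$. In each case below there is $c>0$ such that, with high probability over a random automaton, every model meeting the stated conditions has $\mathrm{Loss}_T\ge\log K-K^{-c}$.*

*(a) For fixed $\varepsilon>0$: the model has $H\le\min\{cK,\ K^{(\tau-1)/2-\varepsilon}\}$ and $\Lambda\le K^c$.*

*(b) For fixed $A\ge0$ with $\tau>3+4A$: the model has $H\le cK$ and $\Lambda\le K^A$.*

*Proof sketch (full proof in Appendix E).* Pull the readout backward through the automaton. At each time its range has dimension at most $H+1$. The model's correlation with the true state is unchanged if the one-hot state vector is repeatedly projected onto these ranges. We follow the second-moment matrix of the projected vector. Expansion on pairs of states contracts its Frobenius norm by nearly $N^{-1/2}$ per symbol, except along the identity, and the projections remove most of the identity component. ■

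**Corollary 8 (A sharp threshold)** *Fix $N\ge2$ and $\tau>0$, and let $T=\lfloor\tau\log_NK\rfloor$. If $\tau<3$, every permutation automaton has a model of width $O(K^{\tau/3}\log K)$ with logits $O(\log K)$ and loss at most $1/K$. If $\tau>3$, then with high probability over a random automaton, every model of width at most $cK$ with logits of size $K^{o(1)}$ has loss at least $\log K-o(1)$.*

*Proof.* Apply Theorem 1, and Theorem 7(b) with $0<A<(\tau-3)/4$. ■

**Table 1:** Exponent of $K$ in the width for a random automaton at length $\tau\log_NK$. Unmarked lower bounds are for $\mathrm{Acc}_T\ge0.95$ and arbitrary logits. Bounds marked † are for loss at most $\log K-1$ with logits of size $K^{o(1)}$.

| range of $\tau$ | $(0,1]$ | $[1,\frac32]$ | $[\frac32,2]$ | $[2,3]$ | $(3,\infty)$ |
|---|---|---|---|---|---|
| lower bound | $0$ | $\tau-1$ | $1/2$ | $(\tau-1)/2$ † | $1$ † |
| upper bound | $0$ | $\tau-1$ | $\tau/3$ | $\tau/3$ | $1$ |

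## 6. Related work

**Tracking at all lengths.** The closest result is the pair of width bounds in SNS. Shakerinava et al. (2026) characterize the groups tracked by diagonal stacks at finite precision. Jia (2026) and Rochau (2026) give criteria in exact arithmetic, under regularity assumptions, in terms of finite orthogonal groups. Those criteria require correctness on all words. Rochau also bounds the usable length of uniformly decaying layers in terms of their margin, whereas Theorem 7 places no condition on the transitions. We know of no earlier matching bounds on width as a function of length for permutation automata over a fixed alphabet.

**Finite languages and sign patterns.** Storing a prefix and then tabulating continuations is the standard route to size $N^{T/2}$ for finite languages (see Gruber and Holzer, 2007, for nondeterministic automata). The first two phases of Theorem 1 follow it. The third uses both reversibility and the $K$-way readout. Polynomial encodings of sparse sign patterns and lower bounds through Warren's theorem appear in Alon et al. (1985). Koiran and Sontag (1998) use such counting for recurrent networks. The scale $\sqrt K$ is also familiar from one-step linear associative memories (Barnfield et al., 2026).

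**Random permutations.** Exposing a random path one transition at a time goes back to Broder and Shamir (1987). Our spectral input is the theorem of Bordenave and Collins (2019). The loss of a dimension ratio under compression is related to the bounds of Moore and Russell (2015) on approximate representations. Here the compression is repeated along the input, and its Frobenius-norm rate yields the constant $3$.

## 7. Limitations and the open problem

The main open problem is the gap in Table 1 for $3/2<\tau<3$. We expect the exponent $\tau/3$ but have not proved it. We also do not know whether the upper half of the threshold in Corollary 8 holds with unbounded logits.

**Alphabet size.** When $N=K$, as in the experiments of SNS, Theorem 1 does not improve on width $K$ for $T\ge2$. The results for random automata are asymptotic and do not explain those experiments.

**Precision.** The construction in Theorem 5(a) uses very large numbers. The second construction in Theorem 1 uses only bounded codes and logits of size $O(\log K)$.

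## 8. Conclusion

Over a fixed alphabet, the worst-case width for tracking a permutation automaton through $T$ steps is $\Theta(N^{T/3})$. A lower bound of order $K$ therefore cannot hold before length $3\log_NK-O(1)$. For random automata under cross-entropy loss, with logits of size $K^{o(1)}$, it does hold at every larger multiple of $\log_NK$.

## Appendix A. Proof of Theorem 1 (upper bound)

Choose distinct unit vectors $c_x\in\mathbb R^r$ for $x\in Q$. Since $3i+1\ge T$, it suffices to track to length $3i+1$. The hidden space is $E_0\oplus\cdots\oplus E_{3i+1}$, and $h(w)$ will lie in $E_{|w|}$.

*First phase, $0\le t\le i$.* Let $E_t=\mathbb R^{\Sigma^t}$ and $h(w)=e_w$.

*Second phase, $i+1\le t\le2i+1$.* Let $E_t$ consist of tables $(X_v)$ with $v\in\Sigma^{2i+1-t}$ and $X_v\in\mathbb R^r$. Let $h(w)$ be the table $X_v=c_{s(wv)}$.

*Third phase, $2i+1\le t\le3i+1$.* Let $E_t$ consist of tables $(X_z)$ with $z\in\Sigma^{t-2i-1}$ and $X_z\in\mathbb R^r$. For $w=uz$ with $|u|=2i+1$, let $h(w)$ hold $c_{s(u)}$ in slot $z$ and zero elsewhere. The second and third descriptions agree at $t=2i+1$.

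Define $M(g)$ on each summand as follows.

- For $t\le i$, send the basis vector $e_w$ to $h(wg)$.
- For $i+1\le t\le2i$, send $(X_v)_v$ to $(X_{gv'})_{v'}$.
- For $2i+1\le t\le3i$, move slot $z$ to slot $zg$ and fill the other slots with zero.
- Send $E_{3i+1}$ to zero.

Then $M(g)h(w)=h(wg)$ whenever $|w|\le3i$.

Define the logit of $y$ on each summand too. For $t\le i$, it sends $e_w$ to $\langle c_y,c_{s(w)}\rangle$. In the second phase, fix one $v$ of the appropriate length and use $\langle c_{\pi_v(y)},X_v\rangle$. In the third, use $\sum_z\langle c_{\pi_z^{-1}(y)},X_z\rangle$. In every case
$$\ell(w)_y=\langle c_{\sigma(y)},c_{\sigma(s(w))}\rangle$$
for a permutation $\sigma$ that does not depend on $y$. This equals $1$ at $y=s(w)$ and is smaller elsewhere.

The width is at most $(1+2r)\sum_{j\le i}N^j\le2(1+2r)N^i$. Taking $r=2$ gives the first claim.

For the second, take $r=\lceil16\log K\rceil$ and independent uniform codes in $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality, a given pair has inner product above $1/2$ with probability at most $e^{-r/8}\le K^{-2}$. Hence some choice has no such pair. Multiply the readout by $4\log K$. The loss on every word of length $T$ is then at most $\log(1+K\cdot K^{-2})\le1/K$. ■

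## Appendix B. Proof of Theorem 2 (lower bound)

We use Warren's theorem in the following form (Warren, 1968; Pollack and Roy, 1993). If $R\ge p$, then $R$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables take at most $(8e\Delta R/p)^p$ sign patterns in $\{-,0,+\}^R$. For $R<p$ there are at most $3^p$ patterns, so $(8e\Delta R)^p$ is a bound in both cases.

**Lemma 9 (Counting labelings)** *Fix $q$ words of length at most $T$ and a set $Y$ of $k$ labels. Call a labeling $f$ of these words by $Y$ realizable at width $H$ if some model of that width has $\ell(w)_{f(w)}>\ell(w)_y$ for all the words and all $y\in Y\setminus\{f(w)\}$. The number of realizable labelings is at most*
$$\big(8e(T+2)qk^2\big)^p,\qquad p=3(NH^2+kH).$$

*Proof.* The logits in $Y$ depend on $(NH+k)(H+1)+H\le p$ parameters and have degree at most $T+2$ in them. The labeling is determined by the signs of at most $qk^2$ logit differences. ■

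Let $i=\lfloor T/3\rfloor$ and $n=N^i$, and let $Y$ be a set of size $k=Nn$. The states are the words $u$ with $|u|\le2i$ and the pairs $(y,z)$ with $y\in Y$ and $|z|\le i-1$. There are at most $2n^2$ of each kind. The start state is the empty word, and we identify $(y,\emptyset)$ with $y$.

For $|u|=2i$, let $\zeta(u)$ be its suffix of length $i-1$. Each fiber of $\zeta$ has $N^{i+1}=k$ elements. For each of the $n$ pairs $(g,z)\in\Sigma\times\Sigma^{i-1}$, choose a bijection $f_{g,z}:\zeta^{-1}(z)\to Y$. Set
$$\pi_g(u)=\begin{cases}ug,&|u|<2i,\\ \big(f_{g,\zeta(u)}(u),\,\zeta(u)\big),&|u|=2i,\end{cases}\qquad\quad\pi_g(y,gz)=(y,z).$$
Each of the three rules is injective, and their ranges are disjoint. Extend each $\pi_g$ arbitrarily to a permutation.

There are $q=Nn^2$ words $u\,g\,\zeta(u)$ with $|u|=2i$. Each has length $3i$ and ends at $f_{g,\zeta(u)}(u)$. Varying the bijections produces
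$$(k!)^n\ge(k/e)^q\ge k^{q/4}$$
distinct labelings of these words, where we used $k\ge4$.

Suppose every one of these automata is tracked at width $H$. A narrower model can be padded with zeros, so we may take $H$ to be the largest of their minimum widths. Since $8e\le k^3$, $3i+2\le k^2$ and $q\le k^2$, Lemma 9 gives $k^{q/4}\le k^{9p}$. Hence $H^2+nH\ge n^2/108$, which implies $H\ge n/110$. ■

## Appendix C. Expansion on pairs of states

Let $P_w$ be the matrix with $P_we_x=e_{\pi_w(x)}$. Define
$$\Phi(X)=\frac1N\sum_gP_gXP_g^\top,\qquad\mathcal V=\{X\in\mathbb R^{K\times K}:\operatorname{tr}X=0,\ \mathbf 1^\top X\mathbf 1=0\}.$$
The map $\Phi$ preserves $\mathcal V$ and does not increase the Frobenius norm. Let $\mu_t$ be the law of $s(w)$ for uniform $w\in\Sigma^t$.

**Lemma 10 (Expansion)** *Fix $\eta\in(0,1)$. There is a constant $L$ such that, with $\theta=\frac12N^{-(1-\eta)L/2}$, a random automaton satisfies with high probability*
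$$\|\Phi^L(X)\|_F\le\theta\|X\|_F\quad\text{for all }X\in\mathcal V,\tag{1}$$
$$\sum_x\big(\mu_t(x)-1/K\big)^2\le CN^{-(1-\eta)t}\quad\text{for all }t\ge0.\tag{2}$$

*Proof.* Bordenave and Collins (2019) prove that the matrices $P_g\otimes P_g$, restricted to $\mathcal V$, are strongly asymptotically free. That is, the norm of each fixed polynomial in them converges in probability to its norm in the regular representation of the free group on $\Sigma$. By the inequality of Haagerup (1979), a linear combination of reduced words of length $L$ has norm there at most $L+1$ times the Euclidean norm of its coefficients.

For fixed $L$, the norm of $\Phi^L$ on $\mathcal V$ is therefore at most $(L+2)N^{-L/2}$ with high probability. This is at most $\theta$ when $L$ is large, which proves (1). For (2), apply (1) repeatedly to $X=e_{s_0}e_{s_0}^\top-I/K\in\mathcal V$, noting that $\Phi^t(X)=\operatorname{diag}(\mu_t)-I/K$. ■

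## Appendix D. Proof of Theorem 5 (random automata)

Throughout, $T=O(\log K)$ and $K$ is large.

**Upper bound.** Call the number of length-$t$ words ending at $s(w)$ the *load* of $w\in\Sigma^t$. By (2) with $\eta=\varepsilon/3$, the mean load for $t\le T$ is
$$\lambda_t=N^t\sum_x\mu_t(x)^2\le N^t/K+CK^{\varepsilon/2}.$$
Call $w\in\Sigma^t$ *light* if its load is at most $B_t=2(T-t+1)^2\lambda_t/\beta$. By Markov's inequality, all nonempty prefixes of a uniform word of length $T$ are light with probability at least $1-\frac\beta2\sum_{j\ge1}j^{-2}\ge1-\beta$.

Let $\mathcal L_y$ be the set of light words of lengths $1,\dots,T$ that end at $y$. Then
$$|\mathcal L_y|\le\sum_tB_t\le C\big(m+T^3K^{\varepsilon/2}\big)/\beta\le C'm/\beta.$$

Identify $\Sigma$ with $\{1,\dots,N\}$, and set $\nu(\emptyset)=0$ and $\nu(wg)=N\nu(w)+g$. This map is injective on words. With $R=\max_y|\mathcal L_y|$, the vector $(1,\nu,\dots,\nu^{2R})$ obeys a linear recurrence, and
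$$\ell(w)_y=-\prod_{v\in\mathcal L_y}\big(\nu(w)-\nu(v)\big)^2$$
is a linear function of it. On a light word, the true label has logit zero and all other labels have negative logits. This proves (a).

**Exposing paths.** An *edge* is a pair $(x,g)$, and its target is $\pi_g(x)$. We follow words from $s_0$ and reveal the target of each edge when it is first used. After $j$ exposures, the next target is uniform on a set of at least $K-j$ states.

**Lemma 11 (Words with new edges)** *Fix words $w_1,\dots,w_q\in\Sigma^T$ and states $y_1,\dots,y_q$, with $qT\le K/2$. The probability that every $w_j$ ends at $y_j$ and uses an edge not used by $w_1,\dots,w_{j-1}$ is at most $(2T^2/K)^q$.*

*Proof.* Follow the words in order. Call an exposure during $w_j$ *closing* if some proper suffix of $w_j$, possibly empty, leads from the revealed target to $y_j$ along previously exposed edges. By injectivity, each of the $T$ proper suffixes allows at most one such target. An exposure is therefore closing with conditional probability at most $2T/K$, and $w_j$ has a closing exposure with conditional probability at most $2T^2/K$.

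Suppose $w_j$ ends at $y_j$ and exposes some edge. Take the last edge it exposes and the last time it uses that edge. The rest of the path uses only edges exposed earlier, so that exposure was closing. Multiply the conditional bounds over $j$. ■

Let $k=\lceil m\rceil$, so that $km\le2K^{1-2\varepsilon}$. Let $Y$ be a uniform $k$-subset of $Q$, independent of the automaton. Choose $j_0\le T$ with $K^{1-\varepsilon}\le N^{j_0}<NK^{1-\varepsilon}$. Call $w\in\Sigma^T$ *shared* if it ends in $Y$ and its $j_0$-th edge is used, at any position, by another word $w'\in\Sigma^T$ that ends in $Y$.

**Lemma 12 (Few words are shared)** *The expected number of shared words is at most $km\,K^{-\varepsilon+o(1)}$.*

*Proof.* Fix $w$ and condition on $s(w)\in Y$. This event has probability $k/K$ for every automaton, so conditioning does not change the automaton's law. Any other state now lies in $Y$ with probability at most $k/K$.

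For fixed $w'\ne w$, follow $w$ and then $w'$. A *collision* is an exposure whose target was already visited. There are at most $2T$ exposures, so at least one collision occurs with probability at most $K^{-1+o(1)}$, and at least two with probability at most $K^{-2+o(1)}$. Without a collision, the two paths meet only along their common prefix.

The path of $w$ repeats a state with probability at most $K^{-1+o(1)}$. Outside that event, write it as $x_0,\dots,x_T$ with distinct states. We bound the expected number of witnesses $w'$ in four cases.

1. *The word $w'$ has the same first $j_0$ letters as $w$.* There are at most $mK^\varepsilon$ such words. Each ends in $Y$ with probability at most $k/K+K^{-1+o(1)}$. The total is at most $K^{-\varepsilon+o(1)}$.

In the remaining cases $w'$ differs from $w$ within the first $j_0$ letters, so using the $j_0$-th edge of $w$ requires a collision.

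2. *The endpoints differ.* The total is at most $N^TK^{-1+o(1)}k/K\le K^{-2\varepsilon+o(1)}$.

3. *The endpoints agree and there are at least two collisions.* The total is at most $N^TK^{-2+o(1)}\le K^{-1/2+o(1)}$.

4. *The endpoints agree and there is exactly one collision.* Here $w'$ leaves the path of $w$ at some $x_i$ with $i<j_0$ and visits new states until the collision. Afterward it cannot use an unexposed edge, since it would then visit only new states and miss $x_T$. So the collision must land at some $x_l$, because from a state of the detour the exposed edges would never lead back to the path. If $l\le i$, reaching $x_T$ takes more than $T$ steps. Thus $l>i$, and $w'$ finishes along $x_l,\dots,x_T$. It uses the $j_0$-th edge only if $l<j_0$, and then it agrees with $w$ from position $j_0$ onward. There are at most $N^{j_0}$ such words, each needing a collision. The total is at most $K^{-\varepsilon+o(1)}$.

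Add these bounds and multiply by $N^Tk/K=km$. ■

**Lower bound.** We use two events, each of high probability.

The first is that the mean number of shared words, taken over $Y$ alone, is at most $q_0=\frac12km\,K^{-\varepsilon/2}$. This follows from Lemma 12 and Markov's inequality.

For the second, fix an integer $q\in[q_0,km]$. Let $H_q$ be the largest width with $p=3(NH_q^2+kH_q)\le\varepsilon q/18$, and skip $q$ if there is no such positive width. A *configuration* consists of a $k$-set $Y$, a set of $q$ words of length $T$, and a labeling of them by $Y$ that is realizable at width $H_q$. It *occurs* if the labels are the true endpoints and each word uses an edge that none of the other $q-1$ uses.

Lemma 9 allows at most $K^{2p}$ labelings for each choice of $Y$ and of the words, and $k\le p$. By Lemma 11, the probability that some configuration occurs is at most
$$K^k\binom{N^T}{q}K^{2p}\Big(\frac{2T^2}{K}\Big)^q\le K^{3p}\Big(\frac{2eT^2m}{q}\Big)^q\le K^{3p-\varepsilon q/3}\le K^{-\varepsilon q/6}.$$
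The second inequality uses $q/m\ge\frac12K^{\varepsilon/2}$. Summing over $q\ge q_0$ shows that with high probability no configuration occurs for any $q$. This is the second event.

Now assume both events, and take a model of width $H$ that is correct on a fraction $\alpha\ge K^{-\varepsilon/2}$ of $\Sigma^T$. On average over $Y$, exactly $\alpha km$ correct words end in $Y$, and at most $\alpha km/2$ words are shared. Hence for some $Y$ there are $q=\lceil\alpha km/2\rceil$ correct, unshared words that end in $Y$. Their true labeling is realizable at width $H$.

Since no configuration occurs,
$$3(NH^2+kH)>\varepsilon q/18\ge\varepsilon\alpha km/36.$$
Either $H>k\ge m$, or this gives $H>\varepsilon\alpha m/(108(N+1))$. This proves (b). ■

## Appendix E. Proof of Theorem 7 (loss of narrow models)

Let $\ell^\circ(w)$ be $\ell(w)$ with its mean coordinate subtracted. Jensen's inequality gives
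$$\mathrm{Loss}_T\ge\log K-\mathbb E_w\,\ell^\circ(w)_{s(w)}.\tag{3}$$
Append a constant coordinate to the hidden vector, so that the recurrence and the readout are linear in dimension $d=H+1$.

**Lemma 13 (Repeated compression)** *Assume (1) and $d\le\theta(K-1)$. Let $0\le t_0\le T$, let $S\subseteq Q$ be nonempty, and put $F=\min\{1,\sqrt d\max_{x\in S}\mu_{t_0}(x)\}$. Writing $s_{t_0}$ for the state after $t_0$ letters of a uniform $w\in\Sigma^T$,*
$$\mathbb E\big[\ell^\circ(w)_{s(w)}\,\mathbf 1\{s_{t_0}\in S\}\big]\le C\Lambda\Big(K\sqrt d\,F\,N^{-(1-\eta)(T-t_0)/2}\Big)^{1/2}.$$

*Proof.* Write $\ell^\circ(w)=Z_Th(w)$, and define $K\times d$ matrices backward by
$$Z_{t-1}=\frac1N\sum_gP_g^\top Z_tM(g).$$
Let $\Pi_t$ be the orthogonal projection onto the range of $Z_t$. This range has dimension at most $d$ and lies in $\mathbf 1^\perp$. For $|u|=t\le t'\le T$ and any $\xi\in\mathbb R^K$, induction on $t'-t$ gives
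$$\mathbb E_{v\in\Sigma^{t'-t}}\langle Z_{t'}h(uv),P_v\xi\rangle=\langle Z_th(u),\xi\rangle.\tag{4}$$

Put $t_j=t_0+jL$ for $0\le j\le J=\lfloor(T-t_0)/L\rfloor$. Define vectors on words of these lengths by
$$\xi(u)=\mathbf 1\{s(u)\in S\}\,\Pi_{t_0}e_{s(u)}\quad(|u|=t_0),\qquad\xi(uv)=\Pi_{t_{j+1}}P_v\xi(u)\quad(|u|=t_j,\ |v|=L).$$
Applying $\Pi_t$ does not change an inner product with $Z_th$. By (4), the expectation in the lemma therefore equals $\mathbb E_{|u|=t_j}\langle Z_{t_j}h(u),\xi(u)\rangle$ for every $j$. One more use of (4) writes it as $\mathbb E\langle\ell^\circ(uv),P_v\xi(u)\rangle$ with $|u|=t_J$ and $|uv|=T$.

Let $\rho_j=\mathbb E_{|u|=t_j}\,\xi(u)\xi(u)^\top$. Since $\|\ell^\circ\|_2\le\sqrt K\Lambda$, Cauchy–Schwarz bounds the expectation by $\Lambda\sqrt{K\operatorname{tr}\rho_J}$.

Each $\rho_j$ is positive semidefinite, has rank at most $d$, and annihilates $\mathbf 1$. Thus $\operatorname{tr}\rho_j\le\sqrt d\,\|\rho_j\|_F$, and there is an orthogonal decomposition
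$$\rho_j=\frac{\operatorname{tr}\rho_j}{K-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}K\Big)+X,\qquad X\in\mathcal V.$$
The first term is fixed by $\Phi$, and $\rho_{j+1}=\Pi_{t_{j+1}}\Phi^L(\rho_j)\Pi_{t_{j+1}}$. Hence
$$\|\rho_{j+1}\|_F\le\frac{\sqrt d\operatorname{tr}\rho_j}{K-1}+\theta\|X\|_F\le\Big(\frac d{K-1}+\theta\Big)\|\rho_j\|_F\le2\theta\|\rho_j\|_F.$$
Finally, $\rho_0=\Pi_{t_0}\operatorname{diag}(\mu_{t_0}\mathbf 1_S)\Pi_{t_0}$ has Frobenius norm at most $F$. So $\operatorname{tr}\rho_J\le\sqrt d\,F(2\theta)^J$, and $(2\theta)^J\le CN^{-(1-\eta)(T-t_0)/2}$. ■

In both parts below we choose $\eta$ first, work on the event of Lemma 10, and take $c\le\theta/2$. Then $H\le cK$ implies $d\le\theta(K-1)$ for large $K$.

**Part (a).** We may assume $\tau\ge1+2\varepsilon$, since otherwise no positive width meets the hypothesis. Take
$$\eta=\frac\varepsilon{2\tau},\qquad t_0=\lceil(1+\varepsilon)\log_NK\rceil,\qquad S=\{x:\mu_{t_0}(x)\le2/K\}.$$
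For $x\notin S$ we have $\mu_{t_0}(x)\le2K(\mu_{t_0}(x)-1/K)^2$. By (2),
$$\mu_{t_0}(Q\setminus S)\le CK^{1-(1-\eta)(1+\varepsilon)}\le CK^{-\varepsilon/2}.$$
Since $|\ell^\circ_y|\le2\Lambda$, words with $s_{t_0}\notin S$ contribute at most $C\Lambda K^{-\varepsilon/2}$ to the expectation in (3).

For the other words, $F\le2\sqrt d/K$ and $d\le2K^{(\tau-1)/2-\varepsilon}$. Lemma 13 bounds their contribution by
$$C\Lambda\big(d\,K^{-(1-\eta)(\tau-1-\varepsilon)/2}\big)^{1/2}\le C'\Lambda K^{-\varepsilon/8}.$$
If $c\le\varepsilon/20$ and $\Lambda\le K^c$, the two contributions total at most $K^{-c}$ for large $K$.

**Part (b).** Choose $\eta$ with $(1-\eta)\tau>3+4A$. Apply Lemma 13 with $t_0=0$ and $S=Q$, using $F\le1$ and $d\le K$. The expectation in (3) is at most $CK^{A+3/4-(1-\eta)\tau/4}$. The exponent is negative, so this is at most $K^{-c}$ for small $c$ and large $K$. ■

## References

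N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. In *FOCS*, 1985.

Anonymous. Structure, not size: The sample and parameter complexity of state tracking in selective state-space models. Manuscript, n.d.

N. Barnfield, J. Kim, E. Nichani, J. D. Lee, and Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.

C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. *Annals of Mathematics*, 190(3):811–875, 2019.

A. Broder and E. Shamir. On the second eigenvalue of random regular graphs. In *FOCS*, 1987.

Z. Chen. Behavioral memory under symmetry in one-way quantum automata. arXiv:2609.01451, 2026.

H. Gruber and M. Holzer. On the average state and transition complexity of finite languages. *Theoretical Computer Science*, 387(2):155–166, 2007.

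U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Inventiones Mathematicae*, 50:279–293, 1979.

Z. Jia. Non-commutative Lie-algebraic state-space models: Finite-division variety laws, semidirect cascades, and gradient saddle escape. arXiv:2610.00329, 2026.

P. Koiran and E. D. Sontag. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 86(1):63–79, 1998.

C. Moore and A. Russell. Approximate representations, approximate homomorphisms, and low-dimensional embeddings of groups. *SIAM Journal on Discrete Mathematics*, 29(1):182–197, 2015.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences*, 316:573–577, 1993.

D. Rochau. Orbit: State tracking with orthogonal and triangular state-space models. arXiv:2612.47027, 2026.

M. Shakerinava, B. Khavari, S. Ravanbakhsh, and S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.

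P. Turakainen. Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society*, 21:303–309, 1969.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.
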